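Claude

*Autonomous unpublished manuscript*

*Research article*

# A two-parameter hybrid conjugate gradient coefficient without restart: sharp convergence thresholds and lower bounds on convex quadratics

**Abstract:** Xia and Li introduced a conjugate coefficient with a numerator parameter $\lambda_k$ and a denominator weight $\eta_k$. Before using it, they fixed $\eta_k=1/2$ and added safeguards and restarts. We study the unprotected coefficient in unconstrained minimization, under a strong Wolfe line search with curvature constant $\sigma<1/2$ and Armijo constant at most $1/4$. Our lower bounds hold on every strictly convex quadratic whose Hessian is not a multiple of the identity, from almost every starting point. (i) There is an explicit $\lambda_*(\sigma)$ such that $\lambda_k\ge\lambda_*$ gives global convergence, for arbitrary weights, on smooth convex functions that are bounded below. If $\sup\lambda_k<\lambda_*$, suitable weights and steps make the method fail. (ii) Let $\lambda_k=0$, and let the relative line search errors be independent and identically distributed, with mean zero and a bounded positive density on $(-\sigma,\sigma)$. The method fails almost surely if the quadratic variation of the prescribed weights grows faster than $\log k$, and this order is sharp. (iii) With $\lambda_k=0$ and the same errors, every constant weight almost surely gives only sublinear convergence. This includes the Fletcher–Reeves and Dai–Yuan methods. The lower bounds rest on a volume that the iteration conserves.

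**Keywords:** conjugate gradient method; hybrid coefficient; inexact line search; lower bound; invariant measure

**Mathematics Subject Classification:** 65K05, 90C25, 37A40

## 1. Introduction

This paper concerns conjugate gradient methods for the problem

$$\min\{f(x)\mid x\in\mathbb R^n\},\tag{1.1}$$

where $f$ is convex and has a Lipschitz continuous gradient. Equivalently, we solve the monotone equation $\nabla f(x)=0$.

Hybrid methods blend several classical coefficients. For instance, Nazareth [2] took convex combinations of their numerators and of their denominators. Xia and Li [1] changed his numerator and obtained a new two-parameter coefficient for (1.1). Noting that the parameters are hard to select, they fixed one of them, safeguarded the denominator and added a restart test. They then proved convergence of the resulting projection algorithm for monotone equations. We ask how much of this protection the coefficient needs in the setting (1.1) for which it was derived.

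One edge of both families joins the Fletcher–Reeves (FR) and Dai–Yuan (DY) methods. Al-Baali [3] and Dai and Yuan [4] proved global convergence of these two methods under inexact line searches. Dai and Yuan later treated every constant weight between them [5], and studied variable parameters with the help of restarts [6]. Further sufficient conditions appear in [7, 8]; see also the survey [9].

The negative results known to us use special functions or specially chosen steps. Powell [10] showed that FR can keep a poor search angle forever on an isotropic planar quadratic, although convergence there is still linear. He also constructed nonconvex functions on which the Polak–Ribière method fails [11]. Dai and Yuan [12] made the conjugate descent method fail by forcing its directions to grow exponentially, which is the closest precedent for our Theorem 2. Das Gupta et al. [13] studied worst-case rates of FR on strongly convex functions with exact line searches. In contrast, our lower bounds hold on every strictly convex quadratic with a non-scalar Hessian, for almost every starting point, with the usual first direction.

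Our contributions are the following.

♦ We find the exact threshold on the numerator parameter at which arbitrary denominator weights become safe for convex minimization (Theorems 1 and 2).

♦ On the FR–DY edge, with unbiased random line search errors, we determine how much the weights may fluctuate. In particular, alternating the two convergent methods FR and DY fails almost surely, however small the errors are (Theorem 3).

♦ Under the same errors, FR, DY and every constant blend of them almost surely converge more slowly than any geometric sequence (Theorem 4). Any fixed positive amount of the Xia–Li numerator correction restores linear convergence (Theorem 1).

## 2. Motivation and algorithm

Write $g_k=\nabla f(x_k)$ and $v_k=g_{k+1}-g_k$, and let $\varphi_k$ be the angle between $g_k$ and $g_{k+1}$. Formula (2.4) of [1] is

$$\beta_k=\frac{\xi_k\|g_k\|^2}{\eta_k\|g_{k-1}\|^2+(1-\eta_k)d_{k-1}^Tv_{k-1}},\qquad \xi_k=1-\lambda_k\cos^2\varphi_{k-1}.\tag{2.1}$$

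The choice $\eta_k=1/2$ gives formula (2.5) of [1]. When $\lambda_k=0$, the weights $\eta_k=1$ and $\eta_k=0$ give FR and DY, respectively.

**Algorithm 1** Hybrid method without restart

**Step 0.** Choose $x_0$ and $0<\delta<\sigma<1/2$ with $\delta\le1/4$. Put $d_0=-g_0$ and $k=0$.

**Step 1.** Stop if $g_k=0$. Otherwise choose $x_{k+1}=x_k+t_kd_k$, with $t_k>0$, such that

$$f(x_{k+1})\le f(x_k)+\delta t_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le\sigma|g_k^Td_k|.\tag{2.2}$$

**Step 2.** Take $\lambda_{k+1}\in[0,1)$ and $\eta_{k+1}\in[0,1]$, and put $d_{k+1}=-g_{k+1}+\beta_{k+1}d_k$. Increase $k$ and return to Step 1.

**Remark 1.** *Put $e_k=-g_{k+1}^Td_k/g_k^Td_k\in[-\sigma,\sigma]$. On a strictly convex quadratic, $t_k$ is $1+e_k$ times the exact step, and*

$$f(x_k)-f(x_{k+1})=\tfrac12(1-e_k)t_k|g_k^Td_k|.$$

*Hence every relative error $|e_k|\le\sigma$ satisfies (2.2).*

**Remark 2.** *The polynomial $P_\sigma(\vartheta)=(1-\sigma)\vartheta(\vartheta-\sigma)-\sigma^2$ is positive and increasing on $[1,\infty)$. Moreover, $P_\sigma(1+\sigma)=1-2\sigma^2$ and $P_\sigma(1/(1-\sigma))=1+\sigma^3/(1-\sigma)$. The equation $P_\sigma=1$ therefore has a root*

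$$\vartheta_*(\sigma)=\frac12\left(\sigma+\sqrt{\sigma^2+\frac{4(1+\sigma^2)}{1-\sigma}}\right)\in\left(1+\sigma,\frac1{1-\sigma}\right).$$

*Our threshold is $\lambda_*(\sigma)=1-1/\vartheta_*(\sigma)$. For example, $\lambda_*(0.1)\approx0.0995$.*

## 3. Theoretical analysis of the algorithm

We consider runs that do not terminate, and write $C$ for positive constants independent of $k$.

**Assumption A1:** The function $f$ is convex and bounded below, and $\nabla f$ is $L$-Lipschitz continuous.

The analysis uses the scalars defined by $a_0=b_0=1$ and

$$m_k=e_ka_k,\qquad \xi_{k+1}b_{k+1}=\eta_{k+1}b_k+(1-\eta_{k+1})(a_k+m_k),\qquad a_{k+1}=b_{k+1}-m_k.\tag{3.1}$$

The first two lemmas adapt the arguments of [3–5, 8] to these variables.

**Lemma 1.** *Let $N=(1-2\sigma)/(1-\sigma)$ and $p_k=b_kd_k/\|g_k\|^2$. Then $b_k>0$, $N\le a_k/b_k\le1/(1-\sigma)$, and*

$$g_k^Tp_k=-a_k,\qquad g_{k+1}^Tp_k=m_k,\qquad p_{k+1}=p_k-b_{k+1}\frac{g_{k+1}}{\|g_{k+1}\|^2}.\tag{3.2}$$

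*In particular, $g_k^Td_k\le-N\|g_k\|^2$.*

*Proof.* Suppose that the bounds and the first identity hold at index $k$, as they do for $k=0$. The second identity follows from the definition of $e_k$. Put $r=a_k/b_k$. The denominator of $\beta_{k+1}$ is $D\|g_k\|^2$, where

$$D=\eta_{k+1}+(1-\eta_{k+1})(1+e_k)r\ge\min\{1,(1-\sigma)r\}.$$

Thus $b_{k+1}=Db_k/\xi_{k+1}>0$ and $\beta_{k+1}=b_k\|g_{k+1}\|^2/(b_{k+1}\|g_k\|^2)$. This gives the third identity, and then the first one at index $k+1$. Finally,

$$\left|\frac{a_{k+1}}{b_{k+1}}-1\right|=\frac{\xi_{k+1}|e_k|r}{D}\le\frac{\sigma}{1-\sigma}.\qquad\square$$

Put $w_k=\eta_{k+1}b_k+(1-\eta_{k+1})a_k$. By Lemma 1, the ratios between $a_k$, $b_k$ and $w_k$ are bounded above and below. From (3.1), $w_0=1$ and

$$w_{k+1}=w_k+(1-\xi_{k+1})b_{k+1}+(\eta_{k+2}-\eta_{k+1})m_k.\tag{3.3}$$

**Lemma 2.** *Under Assumption A1,*

$$f(x_k)-f(x_{k+1})\ge\frac1C\max\left\{\frac{a_k^2}{\sum_{j\le k}a_j^2/\|g_j\|^2},\ \|g_k\|^2\sin^2\varphi_k\right\}.\tag{3.4}$$

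*Consequently, $\sum a_k^2=\infty$ implies $\liminf\|g_k\|=0$.*

*Proof.* We have $(1-\sigma)|g_k^Td_k|\le v_k^Td_k\le Lt_k\|d_k\|^2$. By (2.2), the decrease is therefore at least $\delta(1-\sigma)a_k^2/(L\|p_k\|^2)$. Also, (3.2) gives

$$\|p_{k+1}\|^2=\|p_k\|^2+(a_{k+1}^2-m_k^2)/\|g_{k+1}\|^2.$$

These two facts prove the first bound. For the second, cocoercivity of $\nabla f$ yields

$$\|g_k\|^2\sin^2\varphi_k\le\|v_k\|^2\le Lt_kv_k^Td_k\le(2L/\delta)\big(f(x_k)-f(x_{k+1})\big).$$

If $\inf\|g_k\|>0$, the first bound gives $\sum_k\big(a_k^2/\sum_{j\le k}a_j^2\big)<\infty$. By the Abel–Dini theorem, $\sum a_k^2<\infty$. □

**Theorem 1.** *Let Assumption A1 hold.*

*(i) If $\lambda_k\ge\lambda_*(\sigma)$ for all $k$, then $\liminf\|g_k\|=0$ for arbitrary weights $\eta_k$.*

*(ii) If $\eta_k$ is constant, then $\liminf\|g_k\|=0$ for arbitrary $\lambda_k$. If in addition $f$ is strongly convex and $\lambda_k\ge\lambda>0$, then $x_k$ converges R-linearly.*

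*Proof.* (i) Let $\vartheta=\vartheta_*(\sigma)$ and $\Phi(a,b)=\min\{a,\vartheta b-\sigma a\}$. Lemma 1 gives $\Phi_k:=\Phi(a_k,b_k)\ge Nb_k$. Dropping the index $k$, put

$$b'=\vartheta\big(\eta b+(1-\eta)(a+m)\big),\qquad a'=b'-m.$$

We claim that $\Phi(a',b')\ge\Phi(a,b)$ for all $\eta\in[0,1]$. By concavity it suffices to check the endpoints. For $\eta=1$, we have $a'\ge\vartheta b-\sigma a$ and

$$\vartheta b'-\sigma a'\ge(\vartheta-\sigma)(\vartheta b-\sigma a)+\sigma(\vartheta-2\sigma)a\ge\vartheta b-\sigma a.$$

For $\eta=0$, we have $a'=a+(\vartheta-1)(a+m)\ge a$ and

$$\vartheta b'-\sigma a'=\vartheta(\vartheta-\sigma)(a+m)+\sigma m\ge P_\sigma(\vartheta)a=a.$$

This proves the claim.

Now take $\eta=\eta_{k+1}$. Since $\xi_{k+1}\le1/\vartheta+\sin^2\varphi_k$, we have $b'=\vartheta\xi_{k+1}b_{k+1}\le(1+2\sin^2\varphi_k)b_{k+1}$. The function $t\mapsto\Phi(t-m_k,t)$ is increasing and $2$-Lipschitz. Hence

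$$\Phi_k\le(1+C\sin^2\varphi_k)\Phi_{k+1}.$$

If $\inf\|g_k\|>0$, then $\sum\sin^2\varphi_k<\infty$ by (3.4). It follows that $\inf a_k\ge\inf\Phi_k>0$, which contradicts Lemma 2.

(ii) By (3.3), $w_k$ is nondecreasing, so Lemma 2 gives the first assertion. For the second, put

$$F_k=f(x_k)-\min f,\qquad \rho_k=1-F_{k+1}/F_k,\qquad S_k=\sum_{j\le k}w_j^2/w_k^2.$$

Strong convexity gives $\|g_j\|^2\ge F_k/C$ for $j\le k$. Thus (3.4) implies $C\rho_k\ge\max\{1/S_k,\sin^2\varphi_k\}$.

Let $I=\{j<k\mid\cos^2\varphi_j\ge1/2\}$. We always have $S_{j+1}\le1+S_j$. For $j\in I$, (3.3) and $b_{j+1}\ge w_{j+1}/2$ give $S_{j+1}\le1+(1-\lambda/4)S_j$. Summing, we get $\sum_{j\in I}S_j\le4k/\lambda$. By the Cauchy–Schwarz inequality,

$$C\sum_{j<k}\rho_j\ge\frac{k-|I|}2+\frac{\lambda|I|^2}{4k}\ge\frac{\lambda k}{16}.$$

Since $F_k\le F_0\exp(-\sum_{j<k}\rho_j)$, the assertion follows. □

## 4. Lower bounds on quadratic problems

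**Assumption A2:** $f(x)=\frac12x^TAx$, where $A$ is symmetric positive definite and is not a multiple of the identity.

For almost every $x_0$, the projections of $x_0$ onto all eigenspaces of $A$ are nonzero, and the run stays in their span. In the orthonormal basis formed by their directions, the Hessian is diagonal with distinct entries, and the coordinates of $x_0$ are their norms. Preimages of null sets under this coordinate map are null. We may therefore assume in all proofs that $A=\operatorname{diag}(\alpha_1,\dots,\alpha_n)$ with distinct $\alpha_i$. Thus $n\ge2$ is now the number of distinct eigenvalues.

### *4.1. A conserved volume*

Put $H(p)=Ap/(p^TAp)$. With $p_{-1}=0$ and $m_{-1}=0$, Algorithm 1 becomes

$$p_k=p_{k-1}-(a_k+m_{k-1})\frac{g_k}{\|g_k\|^2},\qquad g_{k+1}=g_k+(a_k+m_k)H(p_k).\tag{4.1}$$

This is a leapfrog scheme for the Hamiltonian $\log\|g\|+\frac12\log p^TAp$. Logarithmic Hamiltonians are familiar in celestial mechanics [14], but we are not aware of their use for this iteration.

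Let $\mathcal Z=\{(u,\zeta)\in\mathbb R^n\times\mathbb R^n\mid\|u\|=1,\ u^T\zeta=0\}$, with the infinite measure $d\nu=du\,d\zeta$. Every pair $(g,p)$ with $p\neq0$ has a unique representation

$$p=Ru,\qquad g=\frac{cH(u)+\zeta}{R},\qquad R>0,\quad c=g^Tp,\quad z=(u,\zeta)\in\mathcal Z.\tag{4.2}$$

The pairs $(g_k,p_k)$ and $(g_{k+1},p_k)$ have the same coordinate $z_k=(u_k,\zeta_k)$. For $c,c'\ne0$, define $\Psi_{c,c'}(u,\zeta)=(u',\zeta')$ by

$$g=cH(u)+\zeta,\quad p'=u-(c-c')\frac g{\|g\|^2},\quad u'=\frac{p'}{\|p'\|},\quad \zeta'=\|p'\|\big(g-c'H(p')\big).\tag{4.3}$$

If $m_k\ne0$, then

$$z_{k+1}=\Psi_{m_k,-a_{k+1}}(z_k).\tag{4.4}$$

**Lemma 3.** *Each $\Psi_{c,c'}$ is a diffeomorphism of $\mathcal Z$ that preserves $\nu$. It is jointly real analytic in $(c,c',z)$.*

*Proof.* Since $g^Tu=c$ and $g^Tp'=c'$, neither $g$ nor $p'$ vanishes. This gives analyticity, and the inverse is $\Psi_{c',c}$.

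Since $u^TH(u)=1$, Lebesgue measure in the coordinates (4.2) is $dg\,dp=dc\,d\nu\,d\log R$. For fixed $b$, the shear $(g,p)\mapsto(g,p-bg/\|g\|^2)$ preserves this measure. It commutes with the scalings $(g,p)\mapsto(g/t,tp)$, and so has the form

$$(c,z,\log R)\mapsto\big(c-b,\ \Psi_{c,c-b}(z),\ \log R+h(c,z)\big).$$

Its derivative is block triangular. Hence the Jacobian of $\Psi_{c,c-b}$ with respect to $\nu$ has modulus one. □

Let $\kappa$ be the condition number of $A$, and put $\gamma_k=\min\{1,\kappa a_k^2/\|\zeta_k\|^2\}$. Remark 1 and (4.2) give

$$\frac{f(x_{k+1})}{f(x_k)}=1-\frac{(1-e_k^2)a_k^2}{a_k^2+(\zeta_k^TA^{-1}\zeta_k)(u_k^TAu_k)}\ge\max\{e_k^2,\,1-\gamma_k\}.\tag{4.5}$$

Therefore $\inf\|g_k\|>0$ whenever all $e_k$ are nonzero and $\sum\gamma_k<\infty$.

**Lemma 4.** *Fix numbers $m_k\ne0$ for $k\ge n-1$ and $a_k>0$ for $k\ge n$. Suppose that $\sum a_k^\theta<\infty$ for some $0<\theta<\min\{2,n-1\}$. Then, for $\nu$-almost every $z_{n-1}$, the orbit (4.4) satisfies $\sum\gamma_k<\infty$.*

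*Proof.* We have $\gamma_k\le Ca_k^\theta\|\zeta_k\|^{-\theta}$. If $\nu(E)<\infty$, Lemma 3 yields

$$\int_E\gamma_k\,d\nu(z_{n-1})\le Ca_k^\theta\left(\nu(E)+\int_{\|\zeta\|\le1}\|\zeta\|^{-\theta}d\nu\right).$$

The last integral is finite because $\theta<n-1$. Sum over $k$ and exhaust $\mathcal Z$ by such sets $E$. □

The condition $d_0=-g_0$ confines $z_0$ to a null set. The next lemma shows that inexact steps spread this set out.

**Lemma 5.** *For $0\le k<n$, let $a_k$ and $m_k$ be smooth functions of $e=(e_0,\dots,e_{n-1})$ with $a_k(0)=1$ and $m_k(e)=e_k+O(\|e\|^2)$. Then the map $(g_0,e)\mapsto(g_n,p_{n-1})$ defined by (4.1) has nonzero Jacobian at some point $(g_0,0)$.*

*Proof.* Put $U_k=\log\|g_k\|$ and $V_k=\frac12\log p_k^TAp_k$, and consider the form $\sum_idg^i\wedge dp^i$. The vector fields $g/\|g\|^2$ and $H(p)$ are gradients, so their derivatives are symmetric. The two updates in (4.1) therefore add $d(a_k+m_{k-1})\wedge dU_k$ and $d(a_k+m_k)\wedge dV_k$ to the form. Its pullback under our map is

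$$\omega=\sum_{k=0}^{n-1}da_k\wedge d(U_k+V_k)+\sum_{k=0}^{n-2}dm_k\wedge d(V_k+U_{k+1})+dm_{n-1}\wedge dV_{n-1}.$$

It suffices to find a point where $\omega$ is nondegenerate. Write $g_0=(\exp\tau_1,\dots,\exp\tau_n)$. The $(\tau,\tau)$ block of $\omega$ vanishes, so we need its $(e,\tau)$ block to be invertible.

At $e=0$, (4.1) is the linear conjugate gradient method with $p_k=d_k/\|g_k\|^2$. Both $g_k$ and $-d_k$ are then polynomials of degree $k$ in $A$ applied to $g_0$, with the same leading coefficient. These polynomials are orthogonal for the weights $\exp(2\tau_i)$ and $\alpha_i\exp(2\tau_i)$, respectively, and the first equals $1$ at the origin [15]. The Hankel determinants of the two weights are

$$\Delta_k^{(r)}=\sum_{S\subseteq\{1,\dots,n\},\,|S|=k}\ \prod_{i\in S}\alpha_i^r\exp(2\tau_i)\prod_{i,j\in S,\ i<j}(\alpha_i-\alpha_j)^2,\qquad r=0,1.$$

The monic orthogonal polynomial of degree $k$ has squared norm $\Delta_{k+1}^{(r)}/\Delta_k^{(r)}$. For $r=0$, its value at the origin is $(-1)^k\Delta_k^{(1)}/\Delta_k^{(0)}$ [16, Chapter II]. Consequently, for $k<n$,

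$$\|g_k\|^2=\frac{\Delta_{k+1}^{(0)}\Delta_k^{(0)}}{(\Delta_k^{(1)})^2},\qquad p_k^TAp_k=\frac{\Delta_{k+1}^{(1)}\Delta_k^{(1)}}{(\Delta_{k+1}^{(0)})^2}.$$

Let all differences $\tau_i-\tau_{i+1}$ tend to $+\infty$. The term $S=\{1,\dots,k\}$ dominates, so $d_\tau\log\Delta_k^{(r)}\to2\sum_{i\le k}d\tau_i$. Hence $d_\tau U_k\to d\tau_{k+1}$ and $d_\tau V_k\to-d\tau_{k+1}$. The forms $da_k$ do not depend on $\tau$, so the rows of the mixed block tend to

$$d\tau_2-d\tau_1,\quad\dots,\quad d\tau_n-d\tau_{n-1},\quad-d\tau_n.$$

These are linearly independent. □

We use Lemma 5 through the following fact. A rational map whose Jacobian is not identically zero is a local diffeomorphism off a null set, so it pulls null sets back to null sets.

### *4.2. Sharpness of the numerator threshold*

**Theorem 2.** *Let Assumption A2 hold, and let $\lambda_k\le\lambda<\lambda_*(\sigma)$ for all $k$. For almost every $x_0$, there are weights $\eta_k\in(0,1)$ and steps satisfying (2.2) such that $\inf\|g_k\|>0$.*

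*Proof.* Consider sequences $a_k>0$ and $m_k$ with $a_0=1$, and put $b_k=a_k+m_{k-1}$. Call them admissible if, for every $k$,

$$0<|m_k|<\sigma a_k,\qquad \min\{b_k,a_k+m_k\}<(1-\lambda)b_{k+1}\le b_{k+1}<\max\{b_k,a_k+m_k\}.$$

Admissible sequences can be realized from every $x_0\ne0$. Indeed, take $e_k=m_k/a_k$. Whatever value $\xi_{k+1}\in[1-\lambda,1]$ results, some $\eta_{k+1}\in(0,1)$ solves (3.1).

Choose $\varsigma\in(0,\sigma)$ and $\vartheta$ with $1/(1-\lambda)<\vartheta<\vartheta_*(\varsigma)$. Then $\vartheta(1-\varsigma)<1$. Define

$$(m_k,b_{k+1})=\begin{cases}(-\varsigma a_k,\ \vartheta(1-\varsigma)a_k),&k\text{ even},\\ (\varsigma a_k,\ \vartheta b_k),&k\text{ odd},\end{cases}\qquad a_{k+1}=b_{k+1}-m_k.$$

For even $k$, this gives $a_{k+1}=(\vartheta(1-\varsigma)+\varsigma)a_k$ and $a_{k+2}=P_\varsigma(\vartheta)a_k$. Since $0<P_\varsigma(\vartheta)<1$, the sequence $a_k$ is positive and decays geometrically.

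We check admissibility. For even $k$, we have $a_k+m_k=b_{k+1}/\vartheta$ and $b_{k+1}<a_k\le b_k$. For odd $k$, we have $b_k=b_{k+1}/\vartheta$ and

$$a_k+m_k=(1+\varsigma)\left(1+\frac{\varsigma}{\vartheta(1-\varsigma)}\right)b_k>(1+\varsigma)^2b_k>\frac{b_k}{1-\varsigma}>b_{k+1}.$$

Admissibility survives small changes of $a_1,\dots,a_{n-1}$ and $m=(m_0,\dots,m_{n-1})$, with all later terms kept fixed. The Jacobian of $(g_0,m)\mapsto(g_n,p_{n-1})$ is rational in these variables and $g_0$. By Lemma 5 it is not identically zero. Fix nearby values of $a_1,\dots,a_{n-1}$ for which it is a nonzero function of $(g_0,m)$, and let $m$ range over a small open box.

By Lemma 4 and Fubini's theorem, the pairs $(z_{n-1},m_{n-1})$ with $\sum\gamma_k=\infty$ form a null set. By (4.2), so do the corresponding pairs $(g_n,p_{n-1})$, and hence their preimages $(g_0,m)$. For almost every $g_0$, some $m$ in the box therefore gives $\sum\gamma_k<\infty$. Now apply (4.5). □

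### *4.3. Application to random line search errors*

On the FR–DY edge, no adversarial choice of steps is needed.

**Assumption A3:** All $\lambda_k$ vanish, and the weights $\eta_k$ are prescribed in advance. The errors $e_k$ are independent and identically distributed with mean zero and variance $s^2$. Their density is bounded, positive on $(-\sigma,\sigma)$, and zero elsewhere.

Under this assumption, (3.1) and (3.3) reduce to

$$a_{k+1}=w_k-\eta_{k+1}m_k,\qquad w_{k+1}=w_k+(\eta_{k+2}-\eta_{k+1})m_k,\qquad m_k=e_ka_k.\tag{4.6}$$

In the proofs, we draw $x_0$ from a positive density, independently of the errors. By Fubini's theorem, an almost sure conclusion then holds almost surely for almost every fixed $x_0$.

**Lemma 6.** *Let Assumptions A2 and A3 hold, and divide all $a_k,m_k,w_k,p_k$ by $w_{n-1}$. Then the law of $(z_{n-1},m_{n-1})$ is absolutely continuous with respect to $d\nu\,dm$. This pair is independent of $(e_k)_{k\ge n}$, and the later scalars depend only on $m_{n-1}$ and these errors.*

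*Proof.* The division leaves (4.1), (4.6) and $\gamma_k$ unchanged. For $k<n$, the normalized $a_k$ and $m_k$ are rational functions of $e_0,\dots,e_{n-1}$ that satisfy the hypotheses of Lemma 5. Thus $(g_n,p_{n-1})$ has a density, and (4.2) gives the first assertion. The pair depends only on $x_0,e_0,\dots,e_{n-1}$, and the last assertion follows from (4.6) with $w_{n-1}=1$. □

**Theorem 3.** *Let Assumptions A2 and A3 hold, and put $Q_k=\sum_{j=1}^k(\eta_{j+1}-\eta_j)^2$. For almost every $x_0$, the following statements hold almost surely.*

*(i) If $Q_k/\log k\to0$, then $x_k\to0$. If $Q_k/\log k\to\infty$, then $\inf\|g_k\|>0$.*

*(ii) Suppose that $\eta_k\to\eta$ and that $A$ has at least three distinct eigenvalues. If $\limsup Q_k/\log k<s^{-2}-\eta^2$, then $x_k\to0$. If $\liminf Q_k/\log k>s^{-2}-\eta^2$, then $\inf\|g_k\|>0$.*

*Proof.* If $\sum w_k^2=\infty$, then $x_k\to0$ by Lemma 2 and the monotonicity of $f(x_k)$. Conversely, fix $0<\theta<\min\{2,n-1\}$. By Lemmas 4 and 6, Fubini's theorem and (4.5), we have $\inf\|g_k\|>0$ almost surely on the event $\sum w_k^\theta<\infty$. It remains to estimate $w_k$, in the original normalization $w_0=1$.

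Put $\varepsilon_j=\eta_{j+2}-\eta_{j+1}$ and $q_j=a_j/w_j\in[N,1/(1-\sigma)]$. Then $q_j$ depends only on $e_0,\dots,e_{j-1}$, and $|\varepsilon_je_jq_j|\le\sigma/(1-\sigma)<1$. By (4.6),

$$\log w_k=\sum_{j<k}\log(1+\varepsilon_je_jq_j)=\sum_{j<k}\varepsilon_je_jq_j-\sum_{j<k}h_j\varepsilon_j^2e_j^2q_j^2,\tag{4.7}$$

where $1/C\le h_j\le C$, and $h_j\to1/2$ if $\varepsilon_j\to0$. If $Q_k$ is bounded, both sums converge almost surely, so $\sum w_k^2=\infty$.

Now let $Q_k\to\infty$. For any uniformly bounded martingale differences $Y_j$, martingale convergence and Kronecker's lemma give, almost surely,

$$\sum_{j<k}\varepsilon_jY_j=o(Q_k),\qquad\sum_{j<k}\varepsilon_j^2Y_j=o(Q_k).\tag{4.8}$$

Apply this to $e_jq_j$ and to $(e_j^2-s^2)q_j^2$. Then (4.7) yields $-CQ_k\le\log w_k\le-Q_k/C$ for all large $k$. This proves (i).

If $\eta_k\to\eta$, then (4.6) gives $q_{j+1}=1-\eta e_jq_j+o(1)$. Hence

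$$q_{j+1}^2=1+\eta^2s^2q_j^2+Y_j+o(1),\qquad Y_j=-2\eta e_jq_j+\eta^2(e_j^2-s^2)q_j^2.$$

Iterating this relation, we obtain

$$q_j^2=\frac1{1-\eta^2s^2}+\sum_{i<j}(\eta^2s^2)^iY_{j-1-i}+o(1).$$

For each fixed lag $i$, (4.8) applies to $Y_{j-1-i}$, and the tail in $i$ is uniformly geometric. Thus $\sum_{j<k}\varepsilon_j^2q_j^2\sim Q_k/(1-\eta^2s^2)$. Substitution in (4.7) gives

$$\log w_k^2\sim-\frac{Q_k}{s^{-2}-\eta^2}.$$

Since $n\ge3$, we may take $\theta$ arbitrarily close to $2$. This proves (ii). □

In particular, every nonconstant periodic sequence of weights fails almost surely. Constant weights do converge, but they cannot keep a linear rate.

**Theorem 4.** *Let Assumptions A2 and A3 hold with $\eta_k\equiv\eta\in[0,1]$. For almost every $x_0$, almost surely,*

$$x_k\to0\qquad\text{and}\qquad\lim_{k\to\infty}\|x_k\|^{1/k}=1.$$

*Proof.* Convergence follows from Theorem 1. Here $w_k\equiv1$, so

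$$m_0=e_0,\qquad m_{k+1}=e_{k+1}(1-\eta m_k),\qquad z_{k+1}=\Psi_{m_k}(z_k),\qquad\Psi_m:=\Psi_{m,\eta m-1}.$$

We show that $z_k$ spends a vanishing fraction of its time in each bounded set.

*Step 1: time averages.* Extend the errors to an independent two-sided sequence. The series $e_k-\eta e_ke_{k-1}+\eta^2e_ke_{k-1}e_{k-2}-\cdots$ defines a stationary version of the Markov chain $(m_k)$, with $|m_k|\le\sigma/(1-\sigma)$. Call its law $\mathbb P$. The map

$$T\big((m_k)_k,z\big)=\big((m_{k+1})_k,\Psi_{m_0}(z)\big)$$

is invertible and preserves the σ-finite measure $\mathbb P\otimes\nu$.

Fix $r>0$, and let $\chi$ be the indicator of $\{\|\zeta\|\le r\}$, which lies in $L^1\cap L^2$. By the Birkhoff and von Neumann theorems [17], the time averages of $\chi$ converge almost everywhere to its orthogonal projection $\phi$ onto the $T$-invariant functions in $L^2$. The averages under $T^{-1}$ have the same limit. Fatou's lemma gives $\phi\in L^1$.

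As in the random ergodic theorem [18], $\phi$ depends only on $z$. To see this, note that for almost every $z$ it is both a function of the future $(m_k)_{k\ge0}$ and a function of the past $(m_k)_{k<0}$. Given any past, $m_0$ has a positive density on $J=(-N\sigma,0)$. Let $\mathbb Q$ be the law of the chain started uniformly in $J$. Then $\mathbb Q$ is absolutely continuous with respect to every conditional law of the future. The function of the past thus equals, almost surely, the $\mathbb Q$-mean of the function of the future, and so it is constant. Invariance under $T$ now gives

$$\phi\circ\Psi_m=\phi\quad\text{for almost every }m\in J.$$

*Step 2: continuation in $m$.* Define the vector field $X_m=(D\Psi_m)^{-1}\partial_m\Psi_m$ on $\mathcal Z$. For $\psi\in C_c^\infty(\mathcal Z)$ and $m<0$,

$$\frac d{dm}\int\phi\,(\psi\circ\Psi_m)\,d\nu=\int\phi\,X_m(\psi\circ\Psi_m)\,d\nu.\tag{4.9}$$

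By Step 1 and Lemma 3, the left side vanishes on $J$. Since $\psi\circ\Psi_m$ ranges over all test functions, $\int\phi\,X_m\psi\,d\nu=0$ for every $\psi$ and every $m\in J$. For fixed $\psi$, this integral is real analytic in $m<0$, by Lemma 3 and compactness of the support. It therefore vanishes for all $m<0$. By (4.9),

$$\int\phi\,(\psi\circ\Psi_m)\,d\nu=\int\phi\,\psi\,d\nu\qquad\text{for all }m<0.\tag{4.10}$$

*Step 3: the limit $m\to-\infty$.* Fix $(u,\zeta)$ such that $u$ is not an eigenvector of $A$. By Assumption A2, this excludes only a null set. Put $y=H(u)/\|H(u)\|^2$. In (4.3), we have $g/\|g\|^2=y/m+O(m^{-2})$ and $c-c'=1+(1-\eta)m$.

If $\eta<1$, then $p'\to\bar p=u-(1-\eta)y$, which is linearly independent of $u$. Hence

$$\zeta'/m\to\|\bar p\|\big(H(u)-\eta H(\bar p)\big)\ne0.$$

Thus $\psi\circ\Psi_m\to0$ almost everywhere, and dominated convergence in (4.10) gives $\phi=0$.

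If $\eta=1$, then $p'=u-y/m+O(m^{-2})$, so $\zeta'\to\zeta+H(u)+DH(u)y$. Computing the derivative shows that $\Psi_m$ tends to the shear

$$\Psi_\infty(u,\zeta)=\left(u,\ \zeta+\frac{A^2u}{\|Au\|^2}-\frac{Au}{u^TAu}\right).$$

The translation is nonzero because $u$ is not an eigenvector. Identity (4.10) passes to $\Psi_\infty$, and then to its powers. These powers send almost every point to infinity, so again $\phi=0$.

*Step 4: the actual run.* Under $\mathbb P$, the event $1-\eta m_{-1}\ge1$ has positive probability. The stationary density is therefore positive on $(-\sigma,\sigma)$. It follows that the actual $m_0=e_0$, and hence $m_{n-1}$, has a law that is absolutely continuous with respect to the stationary one. Together with Lemma 6, this transfers the conclusion $\phi=0$ to the actual run.

Since $r$ is arbitrary and $a_k\le2$, each set $\{k\mid\gamma_k>\epsilon\}$ with $0<\epsilon<1$ almost surely has density zero. For $K>0$, (4.5) gives

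$$0\le\log\frac{f(x_k)}{f(x_{k+1})}\le-\log(1-\epsilon)+K\mathbf 1_{\{\gamma_k>\epsilon\}}+\big(\log e_k^{-2}-K\big)_+.$$

The last term is integrable because the error density is bounded. Average over $k$, apply the strong law of large numbers, and let $K\to\infty$ and $\epsilon\to0$. This gives $k^{-1}\log f(x_k)\to0$, as required. □

## 5. Conclusions

Under the line search (2.2), the coefficient (2.1) gives sufficient descent without any protection. The second property secured by the safeguards in [1], the bound $\|d_k\|\le M\|g_k\|$, does not survive their removal. It would imply linear convergence on strictly convex quadratics, so it fails in all the stalled or sublinear runs above.

Without safeguards, the exact price of arbitrary weights is $\lambda_k\ge\lambda_*(\sigma)$. For the weight $\eta_k=1/2$ chosen in [1], any positive lower bound on $\lambda_k$ gives linear convergence on strongly convex problems, and this cannot be extended to $\lambda_k=0$.

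These results are asymptotic and concern line search minimization. They do not contradict the convergence theorem for the safeguarded projection algorithm of [1]. The exact sublinear rate in Theorem 4 remains open, as does the behavior under fluctuating weights of the adaptive $\lambda_k$ used in the experiments of [1].
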